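# Evaluating an Action Grouping Costs as Much as Learning the Model: Tight Bounds under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Large action spaces make reinforcement learning expensive, and one remedy is to merge actions with similar transitions. Li, Ju and Shroff (2023) bound the resulting loss through a deviation factor, and they choose among groupings by estimating this factor from a few actions per group. We determine how well this step can be done by any algorithm with adaptive access to a generative model. Consider $S$ states, $A$ actions, and groups of size at least $S^{\alpha}$ for a fixed $\alpha>0$. Estimating the deviation factor to accuracy $\varepsilon$ takes $\Theta(S^2A/\varepsilon^2)$ samples, *with no logarithmic factor on either side*. The lower bound holds even for approximation within an arbitrary constant factor. As a consequence, we obtain the minimax utility loss for choosing between two groupings at every sample budget, up to constants. The upper bound subsamples next states rather than actions. The lower bound uses a pathwise limit on what adaptive sampling can reveal about many next states at once.

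## 1 Introduction

The cost of solving a tabular Markov decision process (MDP) grows linearly with the number of actions, which is very large in scheduling, recommendation and multi-agent control. If many actions behave alike, a learner can merge them and plan over the groups.

Li, Ju and Shroff (2023) analyze this idea by writing the transition kernel of each action as a mixture of a kernel shared by its group and an individual kernel. The smallest feasible weight on the individual part is the *deviation factor* $\beta(g)$ of the grouping $g$. Their performance bound contains the term $2\gamma\beta(g)/(1-\gamma)^2$, and they select $g$ by maximizing a utility of this bound. Since $\beta(g)$ is unknown, their method estimates it from a random subset of each group. The cost is independent of $A$, but the guarantee has an error floor that further samples do not reduce.

This leaves a basic question: *how many samples does it take to evaluate a grouping, if the learner may sample in any way it likes?*

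Two natural guesses point in opposite directions. For a group of two actions, the deviation factor at a state is a total variation distance, which can be estimated with a factor $\log S$ fewer samples than the distributions themselves. For a group of $m$ actions, it involves minima of $m$ noisy frequencies, which suggests an extra factor $\log m$. We show that neither factor appears for large groups.

Our contributions are as follows.

- We prove that $\Omega(S^2A/\varepsilon^2)$ adaptive samples are needed to tell $\beta(g)\le\kappa\varepsilon$ from $\beta(g)\ge(1-\kappa)\varepsilon$, for any fixed $\kappa\in(0,1/2)$. This holds for every grouping whose groups have size at least $S^\alpha$.
- We give an estimator that uses $O(S^2A/\varepsilon^2)$ samples for every grouping.
- We determine the minimax loss of choosing between two groupings. The error floor of Li, Ju and Shroff is optimal up to a constant until the budget reaches an explicit threshold that is linear in $A$, even if each candidate has only two groups.

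## 2 Related Work

**Abstractions and generative models.** Approximate abstractions and their selection are studied by Abel et al. (2016) and Jiang et al. (2015). Our starting point is Proposition 1 of Li, Ju and Shroff (2023), an upper bound for selecting an action grouping. We know of no earlier lower bound for that problem. Without grouping, a $\Delta$-optimal policy can be found with constant probability from $O(SA\log(SA)(1-\gamma)^{-3}\Delta^{-2})$ samples (Azar et al., 2013; Zurek and Chen, 2026, for the full range of $\Delta$).

**Estimating functionals of distributions.** At a fixed state and group, one minus the deviation factor is the Doeblin coefficient of a channel (see Makur and Singh, 2023). For two inputs its sample complexity is $\Theta(S/(\varepsilon^2\log S))$ when $1/\varepsilon$ is at most polynomial in $S$ (Valiant and Valiant, 2011; Jiao et al., 2018). The closest result for $m$ inputs concerns maximal leakage, which uses maxima in place of minima. At fixed accuracy, Issa et al. (2020) bound its sample complexity between the orders $S/(\theta\log S)$ and $S\log m/\theta$, where $\theta$ is the least input probability. These results concern i.i.d. data. Lee and Valiant (2021) prove adaptive lower bounds for mixtures of coins, where each query concerns one coin. In our problem, each query bears on all next states at once.

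**Techniques that we build on.** The estimator combines median elimination (Even-Dar et al., 2006) with multilevel Monte Carlo (Giles, 2008). The hard instance contains a distinct-elements problem, and our priors play the role of the moment-matching priors of Raskhodnikova et al. (2009) and Wu and Yang (2019). Complex-analytic bounds for subsampled counts appear in Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). We also use the second-moment calculation that is standard in sparse signal detection. The new part is the treatment of adaptivity in Lemmas 1 and 2.

## 3 System Model

### 3.1 MDP Preliminaries

We consider a discounted MDP with $S$ states, $A$ actions, transition kernel $\mathbb P$ and discount factor $\gamma\in(0,1)$. Rewards are known. This only strengthens the lower bounds, and deterministic rewards can be read with $SA$ samples.

### 3.2 Action Grouping

A grouping $g$ partitions the actions into groups $\mathcal A_h$. Its deviation factor, written $\beta_P^*$ by Li, Ju and Shroff, is
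$$
\beta(g)=\max_{s,h}\Big(1-\sum_{s'}\min_{a\in\mathcal A_h}\mathbb P(s'\mid s,a)\Big).
$$
A *block* is a stochastic matrix $W(s'\mid a)=\mathbb P(s'\mid s,a)$ with $s$ fixed and $a$ ranging over a set of actions. We write
$$
\tau(W)=\sum_{s'}\min_a W(s'\mid a).
$$
Thus $\beta(g)$ is the largest value of $1-\tau(W)$ over the blocks given by the pairs $(s,h)$.

### 3.3 Adaptive Sampling with a Generative Model

A call to the generative model names a pair $(s,a)$ and returns a fresh sample from $\mathbb P(\cdot\mid s,a)$. An algorithm with budget $K$ makes at most $K$ calls. It may be randomized, and each call may depend on all earlier answers.

## 4 Main Results on Estimating the Deviation Factor

**Theorem 1 (Lower bound).** For every $\kappa\in(0,1/2)$ there are constants $c_\kappa>0$ and $S_\kappa$ such that the following holds. Let $S\ge S_\kappa$ and $0<\varepsilon\le1/4$. Let $g$ be any grouping whose groups all have at least $m$ actions, where $m\ge(\log S)^{20}$. Every algorithm that distinguishes $\beta(g)\le\kappa\varepsilon$ from $\beta(g)\ge(1-\kappa)\varepsilon$ with probability at least $2/3$ has budget
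$$
K\ \ge\ c_\kappa\,\frac{S^2A}{\varepsilon^2}\,\min\Big\{1,\frac{\log m}{\log S}\Big\}.
$$

**Theorem 2 (Upper bound).** For every grouping $g$ and every $\varepsilon\in(0,1]$, there is an algorithm with budget $CS^2A/\varepsilon^2$ whose output satisfies $|\hat\beta-\beta(g)|\le\varepsilon$ with probability at least $0.9$. The constant $C$ is universal.

Suppose that all groups have at least $S^\alpha$ actions, $S$ is large and $\varepsilon\le1/20$. Taking $\kappa=1/4$ shows that the minimax budget for accuracy $\varepsilon$ is
$$
\Theta_\alpha\big(S^2A/\varepsilon^2\big).
$$
This is also the cost of learning each of the $SA$ transition distributions to expected total variation error $\varepsilon$.

**Having few groups does not help.** Neither bound depends on the number of groups. Theorem 1 applies even when all actions form one group.

**A rough estimate is no cheaper.** A performance bound is usually needed only up to a constant factor. Since $\kappa$ is arbitrary, Theorem 1 shows that such an estimate has the same order of cost.

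**Remark 1 (Maximal leakage with chosen inputs).** The proofs also show that estimating $\log\sum_y\max_aW(y\mid a)$ to small accuracy $\varepsilon$ takes $\Theta_\alpha(mS/\varepsilon^2)$ adaptive samples, for a channel with $S$ outputs and $m\ge S^\alpha$ inputs. Appendix D.4 gives the details.

## 5 Performance-Complexity Trade-off in Grouping Selection

In problem (P1) of Li, Ju and Shroff, the sample size and iteration count of the subsequent planning step are functions of the number of groups. Once these are substituted, the utility of a grouping has the form
$$
U(g)=f_g\Big(\frac{2\gamma\,\beta(g)}{(1-\gamma)^2}\Big),
$$
where $f_g$ is known. We use their assumptions.

**Assumption 1.** Each $f_g$ is decreasing and $L$-Lipschitz.

**Assumption 2.** If a candidate grouping places $a$ and $a'$ in one group, then $\|\mathbb P(\cdot\mid s,a)-\mathbb P(\cdot\mid s,a')\|_\infty\le\eta$ for every $s$.

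### 5.1 Adaptive Method

We estimate $\beta(g)$ for each candidate and maximize the estimated utility. The main step estimates $\tau(W)$ for one block. Put
$$
X(y)=\min_a\sqrt{S\,W(y\mid a)},
$$
so that $\tau(W)$ is the average of $X(y)^2$ over next states $y$. Write $\langle\cdot\rangle_k$ for the average over a list $Y_k$ of states.

> **Algorithm 1: Estimating one block to accuracy $\varepsilon$**
>
> 1. Set $r_0=\varepsilon/270$. Let $J$ be the least integer with $64^J\ge S$, and let $Y_J$ list every state once.
> 2. For $k=J,J-1,\dots,0$:
>    - Use the elimination procedure of Lemma 4 to compute $\hat X_k(y)$ for all $y\in Y_k$, with accuracy $r_k=2^kr_0$ and failure probability $2^{-k}/40$.
>    - If $k>0$, draw a list $Y_{k-1}$ of $64^{k-1}$ elements uniformly from $Y_k$, with replacement.
> 3. Output $\hat\tau=\langle\hat X_J^2\rangle_J+\sum_{k<J}\langle\hat X_k^2-\hat X_{k+1}^2\rangle_k$.

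A second elimination, over blocks, then finds the largest value of $1-\tau(W)$ (Appendix D.3).

### 5.2 Performance Analysis of the Adaptive Method

Consider problems with two candidate groupings that satisfy Assumptions 1 and 2. The learner knows everything except $\mathbb P$. Let $\Delta^*(K)$ be the infimum of those $\Delta$ for which some algorithm with budget $K$ achieves
$$
\max_gU(g)-U(\hat g)\le\Delta
$$
with probability at least $2/3$ on every such problem.

**Theorem 3.** Fix $\alpha>0$. Let $S$ be sufficiently large in terms of $\alpha$, let $A\ge S^\alpha+2$, and let $0<\eta\le1/S$. For every $K\ge1$,
$$
\Delta^*(K)=\Theta_\alpha\left(\frac{L\gamma S}{(1-\gamma)^2}\,\min\Big\{\eta,\ \sqrt{\frac AK}\Big\}\right).
$$
The lower bound holds with a weighted-sum utility and two candidates that have two groups each.

Since $\beta(g)\le1$, the same formula holds for $\eta>1/S$ with $\eta$ replaced by $1/S$.

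**Comparison with Li, Ju and Shroff (2023).** If $\bar{\mathcal A}$ is the set of sampled actions, the transition terms in their Proposition 1 are
$$
\frac{4L\gamma S}{(1-\gamma)^2}\Bigg(\underbrace{\eta}_{\text{error floor}}+\underbrace{\sqrt{\frac{S|\bar{\mathcal A}|\log(2S|\bar{\mathcal A}|/\delta)}{2K}}}_{\text{estimation error}}\Bigg).
$$
The floor can be attained without any transition samples. By Theorem 3, no algorithm improves on it by more than a constant factor until $K$ is of order $A/\eta^2$. Beyond that point, the optimal rate is smaller than their second term at $|\bar{\mathcal A}|=A$ by a factor of order $\sqrt{S\log(SA)}$.

**Choosing a grouping can cost more than not grouping.** Take $L=1$, so that utility is measured in units of value. A loss $\Delta$ well below the floor requires $\Theta(\gamma^2S^2A(1-\gamma)^{-4}\Delta^{-2})$ samples. The ratio of this cost to that of finding a $\Delta$-optimal policy in the original MDP is at least of order $\gamma^2S/((1-\gamma)\log(SA))$.

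## 6 Proof Sketch of the Lower Bound and Tightness Analysis

**Proof sketch.** We start from $m$ identical uniform rows and plant sparse, small *defects*. The deviation factor is then proportional to the number of columns that contain a defect. Each column has a random defect intensity. Under one prior almost no column has a defect, and under the other almost every column does.

With a fixed sampling plan the columns are independent, and one could bound the information in each separately. Adaptivity breaks this argument. A learner can follow suspicious entries in a few columns, and it can choose those columns because their early data were unusual.

We measure what the data have ruled out in column $y$ by an *exposure* $\varphi_y\in[0,1]$. Lemma 1 shows that, under the stated budget, the $j$-th largest exposure is at most $\rho/\log(j+1)$ for a small constant $\rho$. The reason is that a row must be sampled for a time proportional to $\log j$ before the data can rule out a defect hidden among $j$ columns.

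Lemma 2 shows that such a column changes the likelihood ratio between the two priors by a factor $1\pm O((j+1)^{-\Omega(1/\rho)})$, up to a negligible term. This estimate holds for each transcript, so selecting unusual columns does not help. Summing over $j$ shows that the priors are indistinguishable.

**Tightness analysis.** Theorems 1 and 2 match for $m\ge S^\alpha$. They reflect the same trade-off, since Algorithm 1 also pays a factor $\log j$ to track $j$ columns. Some condition on $m$ is necessary, because a block with two rows can be estimated with a factor $\log S$ fewer samples. For $(\log S)^{20}\le m\le S^{o(1)}$, our bounds differ by the factor $\log S/\log m$. We prove no lower bound for smaller groups.

## 7 Conclusion and Discussion

For large groups, evaluating the deviation factor costs as much as learning the transition model, even with adaptive sampling and even if a constant-factor estimate suffices. The savings from grouping remain available when the quality of a grouping is known in advance.

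The lower bound concerns the objective built from $\beta(g)$. It does not apply to criteria based on the actual values of policies. The exact rate for small groups and the optimal dependence on the number of candidates remain open.

---

## Appendix A: Additional Notation

Logarithms are natural, and $x_+=\max\{x,0\}$. In Appendices B and C,
$$
n=\lfloor S/2\rfloor,\qquad D=\log n,\qquad T=D^2,
$$
and blocks have $m\ge D^{20}$ rows. There, $C$ denotes constants that depend only on $\kappa$. We choose a small $\rho>0$ in terms of $\kappa$, then a small $c>0$ in terms of $\rho$, and finally take $n$ large. The notation $o(\cdot)$ refers to $n\to\infty$. It is uniform in $m$, in the defect size $\zeta$, and in the algorithm.

## Appendix B: The Hard Instances

### B.1 Blocks with defects

Label $2n$ of the states by $(y,+)$ and $(y,-)$, for $y\in[n]$. For $\zeta\in(0,1/2]$ and $b\in\{0,1\}^{m\times n}$, define
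$$
W_b((y,\pm)\mid a)=\frac{1\pm\zeta b_{ay}}{2n}.
$$
An entry with $b_{ay}=1$ is a *defect*. Let $Z(b)$ count the columns of $b$ that contain a defect. Call a column *full* if all its entries are defects. If no column is full, then
$$
1-\tau(W_b)=\frac{\zeta Z(b)}{2n}. \tag{1}
$$

### B.2 Two priors

Put $\omega_0=\kappa/4$, $\omega=\omega_0/(1-\kappa/4)$ and $\sigma=\omega-\omega_0>0$. Define the Fejér kernels
$$
w(u)=\frac{1-\cos\omega_0u}{\pi\omega_0u^2},\qquad F(u)=\sum_{|k|<k_0}\Big(1-\frac{|k|}{k_0}\Big)e^{ik\omega u}\ \ge0.
$$
The function $w$ is a probability density whose Fourier transform vanishes outside $[-\omega_0,\omega_0]$. Since $\omega>\omega_0$, the product $wF$ is also a probability density.

As $k_0\to\infty$, $F$ converges to point masses of weight $2\pi/\omega$ at the multiples of $2\pi/\omega$. Moreover, $(2\pi/\omega)w(0)=1-\kappa/4$. We can therefore fix $k_0$ so that $\int e^{-u^2}wF\,du\ge1-\kappa/2$. On the other hand, $\int e^{-u^2}w\,du\le\sqrt\pi\,w(0)\le\kappa/4$. Hence the probability densities
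$$
q_0=\Big(1-\frac\kappa4\Big)wF+\frac{\kappa}{4\pi(1+u^2)},\qquad q_1=\Big(1-\frac\kappa4\Big)w+\frac{\kappa}{4\pi(1+u^2)}
$$
satisfy
$$
\int e^{-u^2}q_0\,du\ge1-\frac{3\kappa}4,\qquad \int e^{-u^2}q_1\,du\le\frac\kappa2. \tag{2}
$$

Let $p_i(u)=q_i(u)e^{-\rho u^2/D}$ for $i\in\{0,1\}$, so that $\|p_i\|_1=1-o(1)$. The prior $\Pi_i$ on $b$ is defined in two steps.

1. Draw $u_1,\dots,u_n$ independently from the density $p_i/\|p_i\|_1$.
2. Given these values, draw the $b_{ay}$ independently, with $\Pr(b_{ay}=1)=u_y^2/(m+u_y^2)$.

Under either prior,
$$
\Pr\big(\max_y|u_y|>T\big)\le2ne^{-\rho D^3}=o(1). \tag{3}
$$
Outside this event, a full column occurs with probability at most $n2^{-m}=o(1)$. A column has no defect with probability $\mathbb E(1+u_y^2/m)^{-m}$, which tends to $\int e^{-u^2}q_i\,du$ by dominated convergence. Define
$$
\mathcal E_0=\{Z\le\kappa n,\ \text{no full column}\},\qquad \mathcal E_1=\{Z\ge(1-\kappa)n,\ \text{no full column}\}.
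$$
The columns are independent, so (2) and Chebyshev's inequality give $\Pi_i(\mathcal E_i)=1-o(1)$. Let $\Pi_i'$ be $\Pi_i$ conditioned on $\mathcal E_i$.

## Appendix C: Proof of Theorem 1

### C.1 One block

Consider an algorithm that samples the rows of $W_b$, with budget at most
$$
\frac{\lambda mn}{\zeta^2},\qquad\text{where }\lambda=c\,\frac{\log\min\{m,n\}}{D}. \tag{4}
$$
Its transcript consists of its internal randomness, its calls and their answers. Let $N^\pm_{ay}$ count the answers $(y,\pm)$ obtained from row $a$, and put
$$
\Lambda_{ay}=(1+\zeta)^{N^+_{ay}}(1-\zeta)^{N^-_{ay}}.
$$
The rule that chooses the calls does not depend on $b$. So the transcript has density $\prod_{a,y}\Lambda_{ay}^{b_{ay}}$ with respect to its law under $b=0$. Averaging over $b$ given $u_1,\dots,u_n$ yields the density $\prod_y\ell_y(u_y)$, where
$$
\ell_y(z)=\prod_{a=1}^m\frac{1+z^2\Lambda_{ay}/m}{1+z^2/m}.
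$$
Let $P_i$ be the law of the transcript under $\Pi_i$, and let $I_i(y)=\int\ell_y\,p_i\,du$. Then
$$
\frac{dP_0}{dP_1}=\Big(\frac{\|p_1\|_1}{\|p_0\|_1}\Big)^n\prod_{y=1}^n\frac{I_0(y)}{I_1(y)}. \tag{5}
$$

Define the *exposure* of column $y$ by
$$
\varphi_y=\Big(1-\frac1m\sum_a\Lambda_{ay}\mathbf 1\{\Lambda_{ay}\le\sqrt m\}\Big)_+,
$$
and let $\varphi_{(1)}\ge\dots\ge\varphi_{(n)}$ be the sorted exposures.

**Lemma 1 (Exposure Lemma).** For every $\rho>0$ there is $c>0$ such that, under the budget (4), with $P_1$-probability $1-o(1)$,
$$
\varphi_{(j)}\le\frac{\rho}{\log(j+1)}\qquad\text{for all }j\in[n].
$$

**Lemma 2 (Likelihood Lemma).** For $n$ large, there is a fixed positive measure $\nu$ on $\mathbb R$, of mass at most $Ce^{-\rho D^3}$, with the following property. For every transcript, every column $y$, and every $j\in[n]$ with $\varphi_y\le\rho/\log(j+1)$,
$$
|I_0(y)-I_1(y)|\le C(j+1)^{-\sigma^2/(64\rho)}\,I_1(y)+\int\ell_y\,d\nu.
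$$
The constant $C$ does not depend on $\rho$.

The lemmas are proved in Appendices C.3 and C.4. We first derive the theorem from them.

**Proposition 1.** For suitable $\rho,c>0$ and large $n$, the transcript laws under $\Pi_0'$ and $\Pi_1'$ of any algorithm with budget (4) are within $0.05$ in total variation.

*Proof.* Choose $\rho$ so small that $\sigma^2/(64\rho)\ge2$ and $C\sum_{j\ge1}(j+1)^{-\sigma^2/(64\rho)}\le0.01$. Take $c$ from Lemma 1.

The empty transcript has $\ell_y\equiv1$ and $\varphi_y=0$. Applying Lemma 2 to it with $j=n$ gives $\|p_0\|_1/\|p_1\|_1=1+O(n^{-2})$. So the first factor in (5) is $1+o(1)$.

For each fixed $(u_y)_y$, the density $\prod_y\ell_y(u_y)$ integrates to one. By Fubini's theorem,
$$
\mathbb E_{P_1}\Big[\frac{\int\ell_y\,d\nu}{I_1(y)}\Big]=\frac{\nu(\mathbb R)}{\|p_1\|_1}.
$$
The sum of these ratios over $y$ is therefore $o(1)$ with $P_1$-probability $1-o(1)$.

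On the event of Lemma 1, apply Lemma 2 to each column, with $j$ equal to the rank of its exposure. With $P_1$-probability $1-o(1)$,
$$
\sum_y\Big|\frac{I_0(y)}{I_1(y)}-1\Big|\le0.01+o(1),
$$
and then $dP_0/dP_1\ge0.99-o(1)$. It follows that
$$
\mathrm{TV}(P_0,P_1)=\mathbb E_{P_1}(1-dP_0/dP_1)_+\le0.01+o(1).
$$
Conditioning on $\mathcal E_i$ changes each law by $o(1)$. ∎

### C.2 Many blocks

Suppose that an MDP contains disjoint blocks of the form $W_b$, with $m_1,\dots,m_N\ge D^{20}$ rows, and that all its other rows are fixed. Under the *null*, all blocks are drawn independently from $\Pi_0'$. Under *alternative $k$*, block $k$ is drawn from $\Pi_1'$ instead. Let $K_k$ be the value of (4) at $m=m_k$.

**Lemma 3.** If an algorithm has budget at most $0.01\sum_kK_k$, then there is an index $k$ such that every event $E$ determined by its output satisfies $\Pr_k(E)\ge\Pr_{\rm null}(E)-0.06$.

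*Proof.* Under the null, some block $k$ receives at most $0.01K_k$ calls in expectation. Halt the algorithm if it is about to exceed $K_k$ calls to that block. Under the null this happens with probability at most $0.01$.

The halted algorithm is a single-block algorithm, because it can simulate the other blocks internally. Apply Proposition 1 to the event that it is not halted and $E$ occurs. ∎

*Proof of Theorem 1.* Use one block for each pair $(s,h)$, with $\zeta=2\varepsilon$. By (1), $\beta(g)\le\kappa\varepsilon$ under the null and $\beta(g)\ge(1-\kappa)\varepsilon$ under every alternative. A successful algorithm reports "small" with probability at least $2/3$ under the null, and at most $1/3$ under each alternative. By Lemma 3, its budget exceeds
$$
0.01\sum_kK_k\ \ge\ 0.01\,c\,\min\Big\{1,\frac{\log m}{\log S}\Big\}\frac{SA\,n}{4\varepsilon^2}.\qquad∎
$$

### C.3 Exposure: Proof of Lemma 1

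Condition on $u_1,\dots,u_n$. By (3), we may assume that $|u_y|\le T$ for all $y$. The rows of $b$ are now independent.

*Step 1: continuous time.* Draw in advance the infinite sequence of answers of each row. Attach to it the arrival times of an independent Poisson process of rate $n/\zeta^2$. The algorithm reads an initial segment of each sequence and does not see the times. Let $\Lambda_{ay}(t)$ be the value of $\Lambda_{ay}$ computed from the answers that arrive by time $t$.

Given $b$, these processes are independent over $(a,y)$, by Poisson splitting. If $b_{ay}=0$, the two counts have rate $1/(2\zeta^2)$ each. So $\Lambda_{ay}(t)$ is a martingale with mean one, and
$$
\mathbb E\,\Lambda_{ay}(t)^2=\exp\Big(\frac{t}{2\zeta^2}\big[(1+\zeta)^2+(1-\zeta)^2-2\big]\Big)=e^t.
$$

*Step 2: an event that does not depend on the algorithm.* Let $J=\lfloor\min\{m,n\}^{1/4}\rfloor$. Fix a set $Y$ of $j\le J$ columns, and put
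$$
t_j=\sqrt c\,\log(j+1),\qquad \bar\Lambda_a(t)=\frac1j\sum_{y\in Y}\Lambda_{ay}(t).
$$
Set $\xi_a(Y)=1$ if row $a$ has a defect in $Y$, or if fewer than $nt_j/(2\zeta^2)$ of its answers arrive by time $t_j$. Otherwise set
$$
\xi_a(Y)=\min\Big\{1,\ \sup_{t\le t_j}|\bar\Lambda_a(t)-1|\Big\}.
$$
A defect in $Y$ has probability at most $JT^2/m\le m^{-1/2}$. A Poisson tail bound and Doob's $L^2$ inequality then give
$$
\mathbb E\,\xi_a(Y)\le m^{-1/2}+e^{-nt_j/8}+2\sqrt{\frac{e^{t_j}-1}{j}}.
$$
For $c\le1/16$ we have $e^{t_j}-1\le\sqrt c\,\log(j+1)\,(j+1)^{1/4}$. So the last term is at most $Cc^{1/4}j^{-1/4}$. The first two terms are $o(1/D)$.

The $\xi_a(Y)$ are independent over $a$ and lie in $[0,1]$. By Hoeffding's inequality, their average exceeds its mean by $m^{-1/4}$ with probability at most $e^{-2\sqrt m}$. There are at most $(n+1)^J\le e^{2Dm^{1/4}}$ choices of $Y$, and $D\le m^{1/20}$. Hence, with probability $1-o(1)$, every $Y$ with $1\le|Y|=j\le J$ satisfies
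$$
\frac1m\sum_a\xi_a(Y)\le Cc^{1/4}j^{-1/4}+o(1/D). \tag{6}
$$

*Step 3: the budget.* Fix such a set $Y$. Call a row *long* if the algorithm reads more than $nt_j/(2\zeta^2)$ of its answers. By (4), at most $2\lambda m/t_j$ rows are long.

Suppose that row $a$ is not long and $\xi_a(Y)<1$. The answers read from it are then exactly those that arrived by some time $t\le t_j$, and
$$
1-\xi_a(Y)\le\bar\Lambda_a(t)\le2.
$$
In particular, $\Lambda_{ay}\le2j\le\sqrt m$ for every $y\in Y$. Consequently, every row satisfies
$$
1-\frac1j\sum_{y\in Y}\Lambda_{ay}\mathbf 1\{\Lambda_{ay}\le\sqrt m\}\ \le\ \xi_a(Y)+\mathbf 1\{a\text{ is long}\},
$$
since in the remaining cases the right side is at least one.

Average this inequality over $a$. Take $Y$ to be the $j$ columns with the smallest values of $\sum_a\Lambda_{ay}\mathbf 1\{\Lambda_{ay}\le\sqrt m\}$, which is allowed because (6) holds for all $Y$ at once. We obtain
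$$
\varphi_{(j)}\le\frac{2\lambda}{\sqrt c\,\log(j+1)}+Cc^{1/4}j^{-1/4}+o(1/D)\qquad(j\le J). \tag{7}
$$

Since $\lambda\le c$, the right side is at most $Cc^{1/4}/\log(j+1)+o(1/D)$. For $j>J$, use (7) at $J$. We have $\log(J+1)\ge\frac14\log\min\{m,n\}$ and $J^{-1/4}=o(1/D)$, so
$$
\varphi_{(j)}\le\varphi_{(J)}\le\frac{8\sqrt c}{D}+o(1/D).
$$
Finally, $\log(j+1)\le2D$ for all $j\le n$. Taking $c$ small in terms of $\rho$, and then $n$ large, proves the lemma. ∎

### C.4 Likelihood: Proof of Lemma 2

Put $\alpha_j=4\rho/\log(j+1)$ and $G(z)=\ell_y(z)e^{-\rho z^2/D}$. The function $G$ is even and is positive on the real line. It is analytic near the disc $|z|\le T$, since its only possible poles are $\pm i\sqrt m$.

*Step 1: growth away from the real axis.* Let $|z|=r\le T$ and $\operatorname{Im}z=v$, so that $r^2\le m^{1/4}$. For $x\ge0$,
$$
|1+xz^2|^2=(1+xr^2)^2-4xv^2.
$$
Thus $|1+xz^2|\le1+xr^2$ always. If $x\le m^{-1/2}$, then also
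$$
\frac{|1+xz^2|}{1+xr^2}\le\exp\Big(-\frac{2xv^2}{(1+xr^2)^2}\Big)\le\exp\big(-2xv^2(1-2m^{-1/4})\big).
$$
Apply these bounds with $x=\Lambda_{ay}/m$. The values of $x$ that are at most $m^{-1/2}$ have sum at least $1-\varphi_y$. For the denominator of $\ell_y$, the same identity gives
$$
\Big(\frac{1+r^2/m}{|1+z^2/m|}\Big)^m\le\Big(1-\frac{4v^2}m\Big)^{-m/2}\le\exp\big(2v^2(1+m^{-1/4})\big).
$$
Moreover, $|e^{-\rho z^2/D}|=e^{-\rho r^2/D}e^{2\rho v^2/D}$. Multiplying these estimates, we get for large $n$
$$
|G(z)|\le G(|z|)\exp\big(2v^2(\varphi_y+3m^{-1/4}+\rho/D)\big)\le G(|z|)\,e^{2\alpha_jv^2}. \tag{8}
$$

*Step 2: the difference of the priors has only high frequencies.* Since $G$ and $w$ are even,
$$
I_0(y)-I_1(y)=\int_{\mathbb R}G(u)\chi(u)\,du,\qquad \chi(z)=2\Big(1-\frac\kappa4\Big)w(z)\sum_{0<k<k_0}\Big(1-\frac k{k_0}\Big)e^{ik\omega z}.
$$
The function $\chi$ is entire. From $|w(z)|\le Ce^{\omega_0|v|}/(1+|z|^2)$ we get $|\chi(z)|\le Ce^{-\sigma v}/(1+|z|^2)$ for $v\ge0$.

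Let $V=\sigma/(8\alpha_j)$, which is at most $T/3$ for large $n$. If $0\le v\le2V$, then $2\alpha_jv^2\le\sigma v/2$. So (8) gives
$$
|G(z)\chi(z)|\le Ce^{-\sigma v/2}\frac{G(|z|)}{1+|z|^2}\qquad(|z|\le T,\ 0\le v\le2V). \tag{9}
$$

*Step 3: moving the contour.* Let $\Gamma$ be the part of the curve
$$
u\mapsto u+i\big(V+\min\{|u|,V\}\big)
$$
that lies in $|z|\le T$. By Cauchy's theorem, we may replace the segment $[-T,T]$ by $\Gamma$ together with the two short arcs of $|z|=T$ that join its ends to $\pm T$.

On $\Gamma$ we have $V\le v\le2V$. Moving outward from $iV$ along either half of $\Gamma$, the modulus $|z|$ increases at rate at least $1/\sqrt5$ per unit length. By (9),
$$
\Big|\int_\Gamma G\chi\,dz\Big|\le Ce^{-\sigma V/2}\int_0^T\frac{G(r)}{1+r^2}\,dr\le Ce^{-\sigma V/2}I_1(y).
$$
The last step uses $q_1(r)\ge\kappa/(4\pi(1+r^2))$. By the choice of $V$, we have $e^{-\sigma V/2}=(j+1)^{-\sigma^2/(64\rho)}$.

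By (9), the two arcs contribute at most $Ce^{-\rho T^2/D}\ell_y(T)$. The real tails contribute at most $Ce^{-\rho T^2/D}\int_{|u|>T}\ell_y(u)(1+u^2)^{-1}du$. Their sum is $\int\ell_y\,d\nu$ for
$$
\nu=Ce^{-\rho D^3}\Big(\delta_T+\frac{\mathbf 1\{|u|>T\}}{1+u^2}\,du\Big),
$$
where $\delta_T$ is the unit mass at $T$. This measure depends on neither the transcript nor $j$. ∎

## Appendix D: Proof of Theorem 2

In this appendix $C$ denotes universal constants.

### D.1 Estimating a few columns

Let $W$ be a block with $m$ rows, and put $X_{ay}=\sqrt{SW(y\mid a)}$. From $N$ samples of row $a$, estimate $X_{ay}$ by substituting the empirical frequency. The Chernoff bound and the inequality $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give
$$
\Pr(\hat X_{ay}\ge X_{ay}+r)\le e^{-Nr^2/S},\qquad \Pr(\hat X_{ay}\le X_{ay}-r)\le e^{-Nr^2/S}. \tag{10}
$$

**Lemma 4.** Let $Y$ contain at most $M$ states, and let $r>0$ and $\delta\in(0,1)$. With at most $Cm\big(1+Sr^{-2}\log(2M/\delta)\big)$ calls, one can estimate $X(y)=\min_aX_{ay}$ within $r$ for all $y\in Y$, with probability at least $1-\delta$.

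*Proof.* Start with all rows active, and let $B_i$ be the active set in round $i\ge1$. While $|B_i|>4M$, put
$$
e_i=(3/4)^i\,r/12,\qquad \delta_i=2^{-i}\delta/(10M^2).
$$
Draw $\lceil Se_i^{-2}\log(1/\delta_i)\rceil$ fresh samples from each active row. For each $y\in Y$, mark the $\lceil|B_i|/(4M)\rceil$ rows with the smallest estimates. The marked rows form $B_{i+1}$, so $|B_{i+1}|\le|B_i|/4+M\le|B_i|/2$.

Fix $y$. By (10), a given minimizing row in $B_i$ is overestimated by $e_i$ or more with probability at most $\delta_i$. By Markov's inequality, the probability that at least $|B_i|/(4M)$ rows are underestimated by $e_i$ or more is at most $4M\delta_i$.

Suppose that neither event occurs. Then either the minimizer is marked, or some marked row has an estimate no larger than that of the minimizer and is not underestimated. In both cases the minimum over active rows increases by at most $2e_i$. So with probability at least $1-\delta/2$, the total increase in every column is at most $\sum_i2e_i\le r/2$.

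At most $4M$ rows remain at the end. Sample each of them $\lceil4Sr^{-2}\log(16M^2/\delta)\rceil$ times, and output the column minima of the estimates. By (10), these estimates are all within $r/2$ with probability at least $1-\delta/2$. The bound on the number of calls follows from $\sum_ii\,2^{-i}(16/9)^i<\infty$. ∎

### D.2 Estimating one block

**Lemma 5.** Algorithm 1 makes at most $CmS/\varepsilon^2$ calls, and $|\hat\tau-\tau(W)|\le\varepsilon$ with probability at least $0.85$.

*Proof.* By Lemma 4 with $M=64^k$, level $k$ costs at most $Cm\big(1+S(k+1)4^{-k}r_0^{-2}\big)$ calls. Summing over $k\le J=O(\log S)$ gives the first claim.

Put $d_k=\hat X_k^2-X^2$. Since $\tau(W)=\langle X^2\rangle_J$,
$$
\hat\tau-\tau(W)=\langle d_0\rangle_0+\sum_{k=1}^J\big(\langle d_k\rangle_k-\langle d_k\rangle_{k-1}\big).
$$
Let $E_k$ be the event that level $k$ attains its accuracy. On $E_k$ we have $|d_k|\le r_k(2X+r_k)$ throughout $Y_k$. A uniformly chosen entry of $Y_k$ is marginally a uniform state, and $X^2$ has mean $\tau(W)\le1$ over the states. Therefore
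$$
\big(\mathbb E[\mathbf 1_{E_k}\langle d_k^2\rangle_k]\big)^{1/2}\le r_k(2+r_k)\le3\cdot4^kr_0. \tag{11}
$$

The list $Y_{k-1}$ is drawn after $d_k$ and $E_k$ are determined. Conditionally, $\langle d_k\rangle_{k-1}$ has mean $\langle d_k\rangle_k$ and variance at most $\langle d_k^2\rangle_k/64^{k-1}$. With $E=\bigcap_kE_k$, it follows that
$$
\mathbb E\big[\mathbf 1_E\,|\hat\tau-\tau(W)|\big]\le3r_0+\sum_{k\ge1}\frac{3\cdot4^kr_0}{8^{k-1}}=27r_0=\frac{\varepsilon}{10}.
$$
Since $\Pr(E)\ge0.95$, Markov's inequality completes the proof. ∎

### D.3 The maximum over blocks

Give each block $(s,h)$ the weight $|\mathcal A_h|$ and the value $1-\tau(W)$. The total weight is $SA$. By Lemma 5 and a median of independent runs, a value can be estimated within $r\le1$, with failure probability $\delta\le1/2$, using $CSr^{-2}\log(1/\delta)$ calls per unit of weight.

Start with all blocks active, and let $\Omega_i$ be the active weight in round $i\ge1$. While $\Omega_i>0$, do the following.

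1. Estimate each active value within $e_i=(3/4)^i\varepsilon/12$, with failure probability $\delta_i=2^{-i}/100$.
2. Sort the active blocks by decreasing estimate. The *pivot* is the first block at which the cumulative weight exceeds $\Omega_i/2$.
3. Estimate the value of the pivot afresh, within $\varepsilon/2$ and with failure probability $\delta_i$. Keep active only the blocks before the pivot.

Output the largest estimate obtained in step 3. Since $\Omega_{i+1}\le\Omega_i/2$, the number of calls is at most
$$
\frac{CS^2A}{\varepsilon^2}\sum_ii\,2^{-i}(16/9)^i=O\Big(\frac{S^2A}{\varepsilon^2}\Big).
$$

Consider round $i$. With probability at least $1-3\delta_i$, a given best active block is estimated accurately and the inaccurately estimated blocks have weight at most $\Omega_i/2$. The pivot and its predecessors have weight greater than $\Omega_i/2$, so one of them is then estimated accurately. Hence their largest value is within $2e_i$ of the best active value.

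It follows that some pivot has value at least $\beta(g)-\sum_i2e_i\ge\beta(g)-\varepsilon/2$. Including step 3, the total failure probability is at most $\sum_i4\delta_i\le0.04$. This proves Theorem 2. ∎

### D.4 Details for Remark 1

Lemma 4 holds for maxima by symmetry. Let $\mu=\sum_y\max_aW(y\mid a)\ge1$. With maxima, the function $X^2$ in Lemma 5 has mean $\mu$, so the final bound in (11) is multiplied by $\sqrt\mu\le\mu$. Algorithm 1 therefore estimates $\mu$ to relative error $\varepsilon$.

For the lower bound, a block $W_b$ with no full column has $\mu=1+\zeta Z(b)/(2n)$. Apply Proposition 1 with $\kappa=1/4$ and with $\zeta$ a large constant multiple of $\varepsilon$.

## Appendix E: Proof of Theorem 3

**Upper bound.** Suppose that both deviation factors are estimated within $\varepsilon$. By Assumption 1, both utilities are then known within $2L\gamma\varepsilon/(1-\gamma)^2$. Maximizing the estimated utility loses at most twice this amount.

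Assumption 2 gives $\beta(g)\le S\eta\le1$, so the estimate $0$ achieves $\varepsilon=S\eta$ without samples. Theorem 2 achieves $\varepsilon=C'S\sqrt{A/K}$ for both candidates with probability at least $0.8$, where $C'$ is universal, provided that this value is at most one. Use the better of the two options.

**Lower bound.** Split the actions into a set $B$ of size $m=A-2$ and two actions $a_1,a_2$. For large $S$ we have $m\ge(\log S)^{20}$. Let all rewards be zero, and take the candidates
$$
g_1=\{B\cup\{a_1\},\ \{a_2\}\},\qquad g_2=\{B\cup\{a_2\},\ \{a_1\}\}.
$$
Use a weighted-sum utility with coefficient $-L$ on the performance bound. Both candidates have two groups and no reward deviation, so
$$
U(g_1)-U(g_2)=\frac{2L\gamma}{(1-\gamma)^2}\big(\beta(g_2)-\beta(g_1)\big).
$$

Set $\kappa=1/4$, $n=\lfloor S/2\rfloor$ and
$$
\zeta=\min\big\{n\eta,\ c'S\sqrt{A/K}\big\}\le\tfrac12,
$$
where $c'>0$ depends only on $\alpha$. At each state $s$, the rows of $B$ form a block $W_{b^s}$, drawn under the null or an alternative as in Appendix C.2. The other two rows are fixed:
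$$
\mathbb P((y,\pm)\mid s,a_1)=\frac{1\pm\zeta}{2n},\qquad \mathbb P((y,\pm)\mid s,a_2)=\frac{1\mp\zeta/2}{2n}.
$$
Any two rows differ by at most $\zeta/n\le\eta$ in each entry, so Assumption 2 holds. No column is full, and taking minima entry by entry gives
$$
\beta(g_1)=\frac\zeta2,\qquad \beta(g_2)=\frac\zeta4+\frac{\zeta}{2n}\max_sZ(b^s).
$$
Under the null, $\beta(g_2)\le3\zeta/8$. Under each alternative, $\beta(g_2)\ge5\zeta/8$. So $g_2$ is the better choice under the null, $g_1$ is the better choice under each alternative, and the wrong choice loses at least $L\gamma\zeta/(4(1-\gamma)^2)$.

Since $m\ge S^\alpha$, the threshold in Lemma 3 is at least a constant depending on $\alpha$ times $S^2A/\zeta^2$. For small $c'$, it is at least $K$. By Lemma 3, no algorithm chooses correctly with probability $2/3$ under the null and under every alternative. Therefore
$$
\Delta^*(K)\ge\frac{L\gamma\zeta}{4(1-\gamma)^2},
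$$
which is the claimed bound. ∎

## References

- Abel, D., Hershkowitz, D., and Littman, M. (2016). Near optimal behavior via approximate state abstraction. *ICML*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*.
- Issa, I., Wagner, A. B., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*. arXiv:1807.07878.
- Jiang, N., Kulesza, A., and Singh, S. (2015). Abstraction selection in model-based reinforcement learning. *ICML*.
- Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*. arXiv:1705.00807.
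- Lee, J. C. H., and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.
- Li, Y., Ju, P., and Shroff, N. (2023). Achieving sample and computational efficient reinforcement learning by action space reduction via grouping. arXiv:2306.12981.
- Makur, A., and Singh, J. (2023). Doeblin coefficients and related measures. arXiv:2309.08475.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Raskhodnikova, S., Ron, D., Shpilka, A., and Smith, A. (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*.
- Valiant, G., and Valiant, P. (2011). The power of linear estimators. *FOCS*.
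- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zurek, M., and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
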